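# On the mixed-model analysis of covariance in cluster-randomized trials with large and unequal clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2021) proved that mixed-model analysis of covariance (ANCOVA) gives valid inference in cluster-randomized trials under arbitrary model misspecification. Their theorem requires bounded cluster sizes, maximum likelihood, and a unique interior limit of the fitted parameters. They left growing clusters and restricted maximum likelihood (REML) open. We settle both questions for the model without treatment-covariate interactions. Cluster sizes may grow at any rate and may follow a distribution with infinite mean, and the intracluster correlation may vanish. Asymptotic normality requires that the modes of the likelihood do not tie, which we show is automatic in the main large-cluster settings. This condition cannot be dropped. With equal cluster sizes, equal randomization and $p$ individual-level covariates, the worst-case asymptotic size of the one-sided level-$\alpha$ test is exactly $1-(1-\alpha)^{p+1}$. We give a modified confidence interval that is valid with or without ties and agrees asymptotically with the usual one when there are none.

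## 1 Introduction

Cluster-randomized trials (CRTs) assign treatment to whole clinics, schools or villages. Many have more participants per cluster than they have clusters, and their cluster sizes can differ by orders of magnitude. They are commonly analyzed by a linear regression on treatment and covariates with a random intercept, known as mixed-model ANCOVA1.

### 1.1 Model-robust theory for CRTs: A short review

Theorem 1 of Wang et al. (2021) makes three assertions under arbitrary misspecification:

- The mixed-model ANCOVA1 estimator is consistent and asymptotically normal.
- Its sandwich variance estimator is consistent.
- Under equal randomization, its model-based variance estimator is also consistent.

The third extends a result of Wang et al. (2019) for individually randomized trials. Wang et al. (2024) and Lee et al. (2026) modified the estimator to handle informative cluster sizes. All three CRT papers bound the cluster sizes and impose regularity conditions on the likelihood equations.

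Unbounded clusters have been studied for least squares (Hansen and Lee, 2019; Su and Ding, 2021; Bugni et al., 2025; Gao and Ding, 2026). Heavy tails are an obstacle there. Chiang et al. (2023) showed that the cluster-robust $t$-statistic is not asymptotically normal when the cluster scores have tail index between one and two, and proposed subsampling or reweighting. For mixed models, Lyu and Welsh (2022) and Gao et al. (2026) allow growing clusters and REML, but take the mixed model's mean and random-effects structure to be correct.

### 1.2 Large clusters and multimodal likelihoods

The standard estimating-equation argument meets three difficulties. First, the mixed model weights a cluster of size $N_i$ by $N_i/(1+N_i\lambda)$, where $\lambda$ is the ratio of the variance components. Small errors in $\lambda$ near zero can therefore change the estimator greatly. Second, a few clusters may dominate the within-cluster regression, and then the nuisance estimators have no deterministic limit. Third, the likelihood can have several modes (Maddala, 1971; Breusch, 1987; Gross et al., 2012). To our knowledge, the effect of tied modes on inference for a randomized treatment has not been quantified.

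### 1.3 Contributions

Theorem 1 and Proposition 1 extend the three assertions above as shown in Table 1. Theorem 2 determines the worst-case effect of tied modes, and Theorem 3 gives an interval that is valid despite them.

**Table 1.** Scope of the robustness theorem for mixed-model ANCOVA1.

| | Wang et al. (2021) | This article |
|---|---|---|
| Cluster sizes | Bounded | Any growth rate; heavy tails allowed |
| Fitting method | Maximum likelihood (ML) | ML or REML |
| Clusters | Identically distributed, with non-informative enrollment | Independent; a fixed finite population is allowed |
| Random-intercept variance | Interior limit | May be zero or tend to zero |
| Moments | Second moments of the score | Second moments of the data |
| Unique likelihood mode | Assumed | Proved in the main large-cluster settings; not needed in Theorem 3 |

Section 2 gives the framework and Section 3 the robustness results. Section 4 examines the remaining assumptions, and Section 5 concludes. Proofs are in the Supplementary Material.

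## 2 Setup, Assumptions and Mixed-Model ANCOVA

### 2.1 Notation and general setup

There are $m$ clusters with nonrandom sizes $N_i\ge2$, and $N=\sum_iN_i$. Random sizes are handled by conditioning on them. Individual $j$ in cluster $i$ has potential outcomes $Y_{ij}(0),Y_{ij}(1)$ and covariates $X_{ij}\in\mathbb R^p$, where $p\ge0$. Cluster-level covariates form a separate vector $C_i$ with first entry $1$. We observe $Y_{ij}=Y_{ij}(A_i)$, where $A_i$ is the treatment indicator. Dimensions are fixed, but all sizes and distributions may change with $m$. Limits are as $m\to\infty$.

**Assumption 1** (Independent clusters and cluster randomization). The collections $\{C_i,(Y_{ij}(0),Y_{ij}(1),X_{ij})_{j\le N_i}\}$ are independent across $i$. The $A_i$ are independent Bernoulli$(\pi)$ variables, independent of these collections, with $\pi\in(0,1)$ fixed.

**Assumption 2** (Cluster sizes). For some $c_m\ge1$, the empirical distribution $F_m$ of the relative sizes $L_i=N_i/c_m$ converges weakly to a distribution $F$ on $(0,\infty)$, and
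$$\int x^2dF_m\to\int x^2dF\in(0,\infty],\qquad \int\log(1+x)\,dF_m\to\int\log(1+x)\,dF<\infty .$$

Nothing relates the typical size $c_m$ to $m$, and the limiting second moment may be infinite. For example, let $N_i=1+\lceil c_mL_i^*\rceil$, where $c_m$ is constant or diverges and the $L_i^*$ are positive, independent and identically distributed. Assumption 2 then holds almost surely if $E\log(1+L_i^*)<\infty$. This covers every Pareto distribution.

Put $Z_{ij}(a)=(Y_{ij}(a),X_{ij}^\top)^\top$. Let $\bar Z_i(a)$ and $S_i(a)$ be its sample mean and sample covariance matrix (divisor $N_i-1$) in cluster $i$. Omitting $a$ means $a=A_i$. The pooled within-cluster covariance is $\hat S=\sum_i(N_i-1)S_i/(N-m)$.

**Assumption 3** (Moments and non-degeneracy). There are $h=h_m\in[1/c_m,1]$ and $x_0>0$ such that:

(a) $|C_i|^2$, $\operatorname{tr}S_i(a)$ and $|\bar Z_i(a)|^2/(h+1/N_i)$ are uniformly integrable over $(m,i,a)$.

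(b) $\hat S^{-1}=O_p(1)$, and the smallest eigenvalue of $m^{-1}\sum_{L_i>x_0}E(C_iC_i^\top)$ has a positive lower limit.

(c) The function
$$\rho(x)=\liminf_m\ \inf_\beta\frac1{mh}\sum_{L_i>x}E(\bar Y_i-\beta_AA_i-\beta_C^\top C_i-\beta_X^\top\bar X_i)^2$$
satisfies $\rho(x_0)>0$. If $\int x^2dF=\infty$, then also $\rho(x)\ge c_0F(x,\infty)$ for some $c_0>0$ and all $x\ge x_0$.

Here $h$ is the order of the variance of a typical cluster mean, and the analyst need not know it. Persistent cluster effects give $h=1$, weak dependence gives $h=1/c_m$, and a slowly vanishing intracluster correlation lies between. Parts (b) and (c) exclude collinearity and perfect prediction. The assumption need only hold after subtracting nonrandom linear functions of $(a,C_i)$ from $Y_{ij}(a)$ and of $C_i$ from $X_{ij}$. These operations change neither the estimation error nor the variance estimators.

### 2.2 Causal estimands

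Let $\delta_i=E\{\bar Y_i(1)-\bar Y_i(0)\}$. Our main case is $\delta_i\equiv\Delta^*$, the average treatment effect. It holds under the non-informative enrollment of Wang et al. (2021). It permits random effect heterogeneity, and it permits cluster size to predict outcomes and covariates.

For arbitrary $\delta_i$, the mixed model targets
$$\Delta_w=\frac{\sum_i\hat w_i\delta_i}{\sum_i\hat w_i},\qquad \hat w_i=\frac{N_i}{1+N_i\hat\lambda},$$
with $\hat\lambda$ defined below. This weighting and its drawbacks are known (Wang et al., 2022). In the main case, $\Delta_w=\Delta^*$.

### 2.3 The mixed-model ANCOVA1 estimator

The working model is
$$Y_{ij}=\beta_AA_i+\beta_C^\top C_i+\beta_X^\top X_{ij}+\gamma_i+\epsilon_{ij},\qquad\gamma_i\sim N(0,\tau^2),\quad\epsilon_{ij}\sim N(0,\sigma^2).$$
Let $\ell(\lambda)$ be the ML or REML log-likelihood, profiled at $\lambda=\tau^2/\sigma^2$. Let $\hat\lambda$ be a global maximizer over $[0,\infty)$, which exists with probability tending to one. Write $\hat\Delta(\lambda)$ for the generalized least squares estimate of $\beta_A$, and put $\hat\Delta=\hat\Delta(\hat\lambda)$.

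Let $Q_i$, $\hat\Sigma_i$ and $r_i$ be the design matrix, fitted covariance matrix and marginal residual vector of cluster $i$. Put $\mathcal I=\sum_iQ_i^\top\hat\Sigma_i^{-1}Q_i$. The model-based and sandwich estimators $\widehat{Var}_{\rm m}$ and $\widehat{Var}_{\rm r}$ are the $(A,A)$ entries of
$$\mathcal I^{-1}\quad\text{and}\quad\mathcal I^{-1}\Big(\sum_iQ_i^\top\hat\Sigma_i^{-1}r_ir_i^\top\hat\Sigma_i^{-1}Q_i\Big)\mathcal I^{-1}.$$
Degrees-of-freedom factors tending to one are immaterial. We compare both estimators with one that uses only the mean residuals $\bar r_i$:
$$\hat V=\frac{\sum_i\hat w_i^2(A_i-\pi)^2\bar r_i^2}{\{\pi(1-\pi)\sum_i\hat w_i\}^2}.$$
We write $\hat V(\lambda)$ for the same quantity computed at $\lambda$.

**Assumption 4** (No tie). Every random sequence $\tilde\lambda\ge0$ with $\ell(\hat\lambda)-\ell(\tilde\lambda)=o_p(m)$ satisfies $\tilde\lambda-\hat\lambda=o_p(h)$.

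This does not require $\hat\lambda$, $\hat\sigma^2$ or $\hat\beta_X$ to converge.

## 3 Results on Model Robustness

### 3.1 Robustness with large and unequal clusters

**Theorem 1.** *Under Assumptions 1–3, the following hold for both ML and REML, under arbitrary misspecification of the working model.*

*(a) We have $\hat\Delta-\Delta_w=O_p(\sqrt{h/m})$, and $m\hat V/h$ is bounded away from $0$ and $\infty$ in probability. Under Assumption 4, $T=(\hat\Delta-\Delta_w)/\hat V^{1/2}$ satisfies*
$$\limsup P(\pm T>z)\le1-\Phi(z)\quad\text{for all }z>0.$$
*If in addition $\delta_i\equiv\Delta^*$, then $T$ converges weakly to $N(0,1)$.*

*(b) We have $\widehat{Var}_{\rm r}/\hat V\ge1-o_p(1)$. If $\max_iN_i/N\to0$, this ratio tends to one in probability. If Assumption 4 holds as well, then $\hat V/v_m\to1$ in probability for some nonrandom $v_m$.*

*(c) If $\pi=1/2$, then $\widehat{Var}_{\rm m}/\hat V\ge1-o_p(1)$, and the ratio is $1+o_p(1)$ on the event $\{\hat\tau^2>0\}$. This event has probability tending to one if $hc_m\to\infty$ or $\int x^2dF=\infty$.*

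The rate in (a) adapts to the strength of the dependence, from $m^{-1/2}$ to $(mc_m)^{-1/2}$. Heavy-tailed sizes need no reweighting by the analyst. The proof shows that they force $\hat\lambda/h$ away from zero, which caps the weight of the largest clusters.

Those clusters may still determine $\hat\beta_X$ and $\hat\sigma^2$. We show that, to first order, the nuisance estimators are functions of $o(m)$ clusters whose contribution to the treatment score is negligible. Conditioning on these clusters gives the normal limit. Part (c) uses the score equation for $\tau^2$, a device due to Wang et al. (2021).

### 3.2 When is the absence of ties automatic?

**Proposition 1.** *Under Assumptions 1–3, each of the following implies Assumption 4.*

*(a) $hc_m\to\infty$.*

*(b) $F$ is a point mass, and either $c_m\to\infty$ or $p=0$.*

*(c) For each $m$ and $a$, the law of $(C_i,Z_{ij}(a),Z_{ik}(a))$ is the same for all $i$ and $j\ne k$; $\max_iN_i/N\to0$; and either $c_m\to\infty$ or $p=0$.*

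*(d) The data follow the fixed, bounded-size model in Assumptions 1–2 of Wang et al. (2021), and the expected log-likelihood has a unique maximizer over $\sigma^2>0,\ \tau^2\ge0$.*

Condition (a) covers clusters that grow at any rate while their means keep a non-vanishing variance. In that case, if $\pi=1/2$ and $\delta_i\equiv\Delta^*$, the default ML or REML interval has asymptotically exact coverage with no condition on the likelihood. The distributional requirement in (c) holds when participants are simple random samples from identically distributed source populations. Condition (c) allows the intracluster correlation to vanish at any rate.

Condition (d) recovers Theorem 1 of Wang et al. (2021) for the global maximizer, and extends it to REML and to a maximizer with $\tau^2=0$. In their model we condition on enrollment and take $c_m=h=x_0=1$. Assumption 3 then asks only for finite second moments, non-collinear covariates, and an outcome that is not an exact linear function of the regressors within or between clusters.

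## 4 The Role of the Remaining Assumptions

### 4.1 How much can a tie distort inference?

**Theorem 2.** *Let $\pi=1/2$. Suppose the clusters have a common size $n$ and are independent draws from a fixed law, and that Assumptions 1 and 3 hold with $h=1$. Let $T$ be the ML or REML Wald statistic for $\Delta^*$ based on any of the three variance estimators.*

*(a) For every such law and every $z>0$, $\limsup P(\pm T>z)\le1-\Phi(z)^{p+1}$.*

*(b) For every $p\ge1$ and $\varepsilon>0$, there is such a law under which $T$ converges weakly to $\max(T_0,\dots,T_p)$, where the $T_k$ are jointly normal, each $N(0,1)$, with correlations in $(0,\varepsilon)$. The law has finite support, exchangeable individuals, $n=p+2$ and $\bar Y_i(1)=\bar Y_i(0)$.*

The bound in (a) is therefore sharp. The limiting coverage of the two-sided 95% interval can be arbitrarily close to $0.975^{p+1}-0.025^{p+1}$. This is about 88% for $p=4$ and 78% for $p=9$, and it tends to zero as $p$ grows. In the example, the likelihood chooses among $p+1$ covariate adjustments and asymptotically selects the one with the largest $t$-statistic.

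### 4.2 Is valid inference possible without excluding ties?

Choose $k_m$ with $k_m/\sqrt m\to\infty$ and $k_m/m\to0$. With $z=\Phi^{-1}(1-\alpha/2)$, let $CI$ be the smallest interval containing
$$\hat\Delta(\lambda)\pm z\hat V(\lambda)^{1/2}\quad\text{for every }\lambda\ge0\text{ with }\ell(\lambda)\ge\ell(\hat\lambda)-k_m .$$
Computing it requires a one-dimensional search. Taking the worst case over plausible nuisance values follows Berger and Boos (1994).

**Theorem 3.** *Suppose Assumptions 1–3 hold, the variables in Assumption 3(a) have uniformly bounded second moments, and $\delta_i\equiv\Delta^*$. Then $\liminf P(\Delta^*\in CI)\ge1-\alpha$. If Assumption 4 also holds, the endpoints of $CI$ are $\hat\Delta\pm z\hat V^{1/2}+o_p(\hat V^{1/2})$.*

The theorem applies to every $\pi$ and to laws that change with $m$, so it covers near ties as well as exact ones.

### 4.3 Can the cluster sizes be completely arbitrary?

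They cannot. Assumption 2 allows heavy tails but excludes an isolated large cluster that leaves no trace in a finite-variance $F$. Section A.7 gives a trial with one cluster of size $\lfloor\sqrt m\rfloor$ and all others of size two. It satisfies every assumption except the convergence of $\int x^2dF_m$ to $\int x^2dF$, and its Wald statistic has a non-normal limit.

## 5 Discussion

The robustness of mixed-model ANCOVA1 extends to REML and to large, highly unequal clusters. Uniqueness of the likelihood mode is a substantive condition for small clusters with individual-level covariates, and Theorem 3 removes it at no first-order cost when it holds.

Some limitations remain. We treat Bernoulli randomization, a fixed number of covariates, and no treatment-covariate interactions. When $h\to0$, Assumption 3(a) requires the covariate means, after adjustment for $C_i$, to vary on a scale no larger than the outcome means. When the $\delta_i$ differ, $\Delta_w$ is generally neither the cluster-average nor the individual-average effect; see Wang et al. (2024) and Lee et al. (2026) for those estimands. We have not studied the finite-sample choice of $k_m$.

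---

# Supplementary Material

## A Proofs

### A.1 The rescaled profile likelihood

Write $\langle a_i\rangle=m^{-1}\sum_ia_i$, and set
$$t=\lambda/h,\quad\bar n=hc_m\ge1,\quad n_i=\bar nL_i,\quad w_i(t)=\frac{n_i}{1+n_it},\quad\kappa=\frac{N-m}m\ge1 .$$
Let $\zeta_i=(\bar Y_i/\sqrt h,A_i,C_i^\top,\bar X_i^\top/\sqrt h)^\top$, and let $q_i$ be $\zeta_i$ without its first entry. Put $b=\beta_X$, $\theta=(\beta_A/\sqrt h,\beta_C^\top/\sqrt h,b^\top)^\top$ and $v_\theta=(1,-\theta^\top)^\top$. Define
$$\bar w_m=\langle w_i\rangle,\quad G_m=\langle w_i\zeta_i\zeta_i^\top\rangle,\quad K_m=\langle w_i^2\zeta_i\zeta_i^\top\rangle,\quad\Omega_m=\langle w_i^2(A_i-\pi)^2\zeta_i\zeta_i^\top\rangle,$$
$$H_m=\kappa\operatorname{diag}(0,\hat S_{XX})+\langle w_iq_iq_i^\top\rangle,\qquad M_m=\sqrt m\,\langle w_i\varepsilon_i\rangle,$$
where $\varepsilon_i=(A_i-\pi)\zeta_i-E\{(A_i-\pi)\zeta_i\}$. These six quantities are functions of $t$.

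For positive definite $S$, put $b_S=S_{XX}^{-1}S_{XY}$, $\sigma_S^2=S_{YY}-S_{YX}b_S$ and
$$B(S,G,\kappa)=\min_\theta\{\kappa(b-b_S)^\top S_{XX}(b-b_S)+v_\theta^\top Gv_\theta\}.\tag{1}$$
Suppose $G$ is positive semidefinite with positive definite $(A,C)$ block. After substituting $b=b_S+u/\sqrt\kappa$, the quadratic in (1) has a positive definite Hessian for every $\kappa^{-1/2}\in[0,1]$. Its minimum and minimizer are therefore locally Lipschitz in $(S,G,\kappa^{-1/2})$. This includes $\kappa=\infty$, where $b=b_S$.

Let $B_m(t)=B(\hat S,G_m(t),\kappa)$, with minimizer $\hat\theta(t)$, and write $\hat v=v_{\hat\theta(t)}$. Splitting the generalized residual sum of squares into within- and between-cluster parts shows that its minimum is $m\{\kappa\sigma_{\hat S}^2+B_m(t)\}$. Dividing by $N-d$ gives $\hat\sigma^2(t)$, where $d=0$ for ML and $d=\dim\theta$ for REML. Up to a term free of $t$, $-2\ell(ht)/m$ therefore equals
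$$D_m(t)=\Big(1-\frac dN\Big)f_\kappa\Big(\frac{B_m(t)}{\sigma_{\hat S}^2}\Big)+\Big\langle\log\frac{1+n_it}{1+n_i}\Big\rangle+\Lambda_m(t).\tag{2}$$
Here $f_\kappa(x)=(\kappa+1)\log(1+x/\kappa)$ and $f_\infty(x)=x$, so that $0\le f_\kappa'\le2$. The middle term equals $\int_1^t\bar w_m$. For ML, $\Lambda_m=0$. For REML, $\Lambda_m(t)=m^{-1}\log\{\det H_m(t)/\det H_m(1)\}$.

The function $\Lambda_m$ is nonincreasing. It lies between $0$ and $-(d/m)\log t$, because $w_i(t)/w_i(1)$ lies between $1$ and $1/t$. By the envelope theorem,
$$D_m'=\bar w_m-\hat v^\top K_m\hat v/\hat\sigma^2+\Lambda_m'.\tag{3}$$
For REML, $\Lambda_m'=-m^{-1}\operatorname{tr}(H_m^{-1}\langle w_i^2q_iq_i^\top\rangle)$. Evaluating the residual sum of squares at $\theta=0$ and using Assumption 3(a) gives
$$\sup_{t\ge0}\hat\sigma^2(t)\le(N-d)^{-1}\sum_{i,j}Y_{ij}^2=O_p(1).\tag{4}$$

It suffices to prove each conclusion along a further subsequence of an arbitrary subsequence. We may thus assume $\kappa\to\kappa_\infty\in[1,\infty]$ and $\bar n\to n_\infty\in[1,\infty]$. There are three cases.

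1. $n_\infty<\infty$ and $\int x^2dF<\infty$. Set $\mathcal T=[0,\infty)$.
2. $n_\infty<\infty$ and $\int x^2dF=\infty$. Set $\mathcal T=(0,\infty)$.
3. $n_\infty=\infty$. Set $\mathcal T=(0,\infty)$.

### A.2 Three lemmas

Let $J$ index the $j_m$ largest clusters, where $j_m\to\infty$ and $j_m=o(m)$. If $\max_iN_i/N\to0$, we also allow $J=\emptyset$. Let $S^J$ be $\hat S$ with $S_i$ replaced by $ES_i$ for every $i\notin J$.

**Lemma 1.** *Along a further subsequence, the following hold on every compact interval $I\subset\mathcal T$.*

*(i) $\bar w_m,G_m,K_m,\Omega_m$ converge uniformly in probability to continuous nonrandom functions $\bar w,G,K,\Omega$, which are also the uniform limits of their means. Moreover, $\max_i\sup_I(w_i+w_i^2)|\zeta_i|^2=o_p(m)$.*

*(ii) $M_m$ converges weakly in $C(I)$ to a centered Gaussian process $M$ whose covariance is the limit of that of $M_m$. The clusters in $J$ contribute $o_p(1)$ uniformly.*

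*(iii) $\hat S-S^J=o_p(1)$.*

*(iv) Under the moment condition of Theorem 3, $\sup_I|G_m-EG_m|=O_p(m^{-1/2})$, and $\hat S-S^J=O_p(j_m^{-1/2})$ when $|J|=j_m$.*

*Proof.* Let $t_0=\min I$, $u_i=w_i(t_0)$ and $U_i=(u_i+u_i^2)|\zeta_i|^2$. Then $U_i\le2a_i^2w_i(1)|\zeta_i|^2$, where $a_i=1+1/t_0$ if $t_0>0$ and $a_i=1+n_i$ if $t_0=0$.

The variables $w_i(1)|\zeta_i|^2$ are uniformly integrable by Assumption 3(a). The value $t_0=0$ occurs only in Case 1, where Assumption 2 makes $x^2$ uniformly integrable under $F_m$. Hence
$$\lim_{R\to\infty}\limsup_m\langle E[U_i1\{U_i>R\}]\rangle=0.\tag{5}$$
This yields the pointwise weak laws in (i), the bound $\max_iU_i=o_p(m)$, and the Lindeberg condition for $M_m$.

Since $U_i\ge u_i^2$, the clusters with $u_i>R$ contribute arbitrarily little to the averages in (i), uniformly in $t$, when $R$ is large. Since $w_i'=-w_i^2$, the remaining parts have Lipschitz constant at most $2R\langle U_i\rangle$. The Arzelà–Ascoli theorem and a diagonal argument give (i).

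For (ii), put $s=t-t_0$ and $W_m(x)=m^{-1/2}\sum_{u_i>x}u_i\varepsilon_i$. Because $w_i(t)=u_i/(1+su_i)$,
$$M_m(t)=W_m(0)-\int_0^\infty W_m(x)\frac{s}{(1+sx)^2}\,dx .\tag{6}$$
Ordering the clusters by $u_i$ and applying Doob's inequality gives
$$E\sup_{x\ge R}|W_m(x)|^2\le4\langle1\{u_i>R\}EU_i\rangle.$$
The kernel in (6) has mass at most one, and its derivative in $s$ is bounded by one. Thus $\sup_I|M_m|\le2\sup|W_m|$ and
$$|M_m(t)-M_m(t')|\le R|t-t'|\sup|W_m|+2\sup_{x\ge R}|W_m(x)|.$$
With (5), this proves tightness. Choose a subsequence along which the covariances converge, and apply the Lindeberg–Feller theorem. The same maximal bound controls the contribution of $J$, since $m^{-1}\sum_{i\in J}EU_i\to0$ by (5).

For (iii), the weights $(N_i-1)/(N-m)$ outside $J$ sum to at most one. Their maximum tends to zero, and is at most $1/j_m$ when $|J|=j_m$. The weak law for independent uniformly integrable variables applies. Chebyshev's inequality gives the rate for $\hat S$ in (iv).

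For the other rate, use (6) with $\zeta_i\zeta_i^\top-E\zeta_i\zeta_i^\top$ in place of $\varepsilon_i$, noting that $\langle u_i^2E|\zeta_i|^4\rangle=O(\langle a_i^2\rangle)=O(1)$. ∎

We record some consequences. Let $g_t(x)=x/(1+xt)$, so that $g_t(L_i)\le w_i(t)\le\bar ng_t(L_i)$. By Assumption 3(b), at least a fraction $\mu_0>0$ of the clusters eventually have $L_i>x_0$, and the $(A,C)$ block of $G(t)$ is positive definite. By Assumption 3(c), for every $\theta$,
$$v_\theta^\top G(t)v_\theta\ge g_t(x_0)\rho(x_0),\qquad v_\theta^\top\Omega(t)v_\theta\ge\min(\pi,1-\pi)^2g_t(x_0)^2\rho(x_0).\tag{7}$$
Both $\hat S$ and $\hat S^{-1}$ are tight. The continuity of (1) then shows that, uniformly on $I$, $\hat\theta$ is $O_p(1)$ and asymptotically equicontinuous, $H_m^{-1}=O_p(1)$, and $\Lambda_m'=O_p(1/m)$. Also,
$$D_m(t)=D(t;\hat S)+o_p(1),\qquad D(t;S)=f_{\kappa_\infty}\Big(\frac{B(S,G(t),\kappa_\infty)}{\sigma_S^2}\Big)+\int_1^t\bar w .\tag{8}$$

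**Lemma 2.** *For every $\varepsilon>0$ there are a compact interval $I\subset\mathcal T$ and $\eta>0$ such that, for large $m$,*
$$P\Big(\inf_{t\in[0,\infty)\setminus I}D_m(t)\ge\min_ID_m+\eta\Big)\ge1-\varepsilon .$$

*Proof.* We have $D_m(1)=O_p(1)$. For $t\ge1/g_1(x_0)$, (2) gives
$$D_m(t)\ge\mu_0\log\{g_1(x_0)t\}-(d/m)\log t.$$
This excludes large $t$ and settles Case 1. It remains to exclude small $t$ in the other cases.

*Case 2.* Write
$$g_t(L)^21\{L>x_0\}=g_t(x_0)^21\{L>x_0\}+\int_{x_0}^\infty1\{L>x\}\,dg_t^2(x).$$
Assumption 3(c) and Fatou's lemma give the first inequality below, for all $\theta$. Cauchy–Schwarz gives the second:
$$v_\theta^\top K(t)v_\theta\ge c_0\Big(\int g_t^2dF-x_0^2\Big),\qquad\bar w(t)\le n_\infty\Big(\int g_t^2dF\Big)^{1/2}.$$
As $t\downarrow0$, $\int g_t^2dF\uparrow\infty$. By (3), (4) and Lemma 1, there is therefore $t_1\in(0,1)$ with the following property. For every fixed $t_0\in(0,t_1)$, we have $D_m'\le-1$ on $[t_0,t_1]$ with probability eventually at least $1-\varepsilon/2$.

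The first and third terms of (2) are nonincreasing. On this event, every $t\le t_0$ thus satisfies
$$D_m(t)\ge D_m(t_1)+(t_1-t_0)-\langle\log(1+n_it_0)\rangle .$$
By Assumption 2, the last average converges to $\int\log(1+n_\infty t_0x)\,dF$, which vanishes as $t_0\downarrow0$. A small $t_0$ leaves a gap of at least $t_1/2$.

*Case 3.* For $t\le1$, put $\omega=1/(t+1/\bar n)\le c_m$. Eventually $\kappa\ge\mu_0x_0c_m/2$. Hence there is a constant $c>0$ such that $\kappa\ge c\omega$, and $w_i(t)\ge c\omega$ whenever $L_i>x_0$. It follows that $B_m(t)\ge c\omega\tilde B_m$, where
$$\tilde B_m=B(\hat S,\langle1\{L_i>x_0\}\zeta_i\zeta_i^\top\rangle,1)\ge\rho(x_0)-o_p(1).$$
The last inequality uses the weak law and the tightness of the minimizer.

Considering $L_i\le1$ and $L_i>1$ separately shows that $(1+n_it)/(1+n_i)\ge1/\{2\omega(1+L_i)\}$. For $m\ge d$, concavity of the logarithm now gives, simultaneously for all $t\le1$,
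$$D_m(t)\ge c\omega\log(1+\tilde B_m/\sigma_{\hat S}^2)-\log(2\omega)-\langle\log(1+L_i)\rangle .$$
The coefficient of $\omega$ is bounded away from zero in probability, and the last average is bounded. For $t\le t_0$ we eventually have $\omega\ge1/(2t_0)$. Taking $t_0$ small completes the proof. ∎

Call a random $t_m$ a *near-minimizer* if $D_m(t_m)-\min D_m=o_p(1)$. By Lemma 2, near-minimizers are tight in $\mathcal T$. By (8), if $(t_m,\hat S)$ converges weakly to $(t^*,S)$, then $t^*$ minimizes $D(\cdot;S)$ almost surely. In particular, this applies to $\hat t=\hat\lambda/h$.

**Lemma 3.** *There is a near-minimizer $t^\circ$ that depends on the data only through the clusters in $J$. Under the conditions of Theorem 3, $J$ and $t^\circ$ can be chosen so that $D_m(t^\circ)-\min D_m=o_p(k_m/m)$.*

*Proof.* Define
$$D_m^\circ(t)=f_\kappa\{B(S^J,EG_m(t),\kappa)/\sigma_{S^J}^2\}+\int_1^t\bar w_m .$$
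For the first claim, put $\eta_m=1$. For the second, put $\eta_m=k_m/m$ and $j_m=\lceil\sqrt m/\eta_m\rceil$, so that $j_m=o(m)$ and $j_m^{-1/2}=o(\eta_m)$.

Lemma 1 and the Lipschitz property of (1) give $\sup_I|D_m-D_m^\circ|=o_p(\eta_m)$ for each compact $I\subset\mathcal T$. The same holds for compact intervals $I_m$ that increase to $\mathcal T$ slowly enough. Let $t^\circ$ be the smallest minimizer of $D_m^\circ$ on $I_m$, or $1$ if $D_m^\circ$ is undefined. With probability tending to one $\hat t\in I_m$, and then $D_m(t^\circ)-D_m(\hat t)\le2\sup_{I_m}|D_m-D_m^\circ|$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Randomization gives
$$v_\theta^\top E\{(A_i-\pi)\zeta_i\}=\pi(1-\pi)(\delta_i/\sqrt h-\theta_A).\tag{9}$$
The normal equations for treatment and intercept give $\langle w_i(A_i-\pi)\hat v^\top\zeta_i\rangle=0$ at every $t$. With $\Delta_w(t)=\langle w_i\delta_i\rangle/\bar w_m$, we obtain the exact identities
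$$\sqrt{\frac mh}\{\hat\Delta(ht)-\Delta_w(t)\}=\frac{\hat v^\top M_m}{\pi(1-\pi)\bar w_m},\qquad\frac mh\hat V(ht)=\frac{\hat v^\top\Omega_m\hat v}{\{\pi(1-\pi)\bar w_m\}^2}.\tag{10}$$
Lemmas 1 and 2, with (7), give the stated orders. The studentized process
$$T_m(t)=\hat v^\top M_m/(\hat v^\top\Omega_m\hat v)^{1/2}$$
is asymptotically equicontinuous on compact subsets of $\mathcal T$.

The pair $(t^\circ,S^J)$ is independent of the clusters outside $J$. By Lemma 1, along a further subsequence $(t^\circ,\hat S,M_m)$ converges weakly to $(t^*,S,M)$, with $M$ independent of $(t^*,S)$. Let $\theta^*$ minimize (1) at $(S,G(t^*),\kappa_\infty)$. Then
$$T_m(t^\circ)\Rightarrow v_{\theta^*}^\top M(t^*)/\{v_{\theta^*}^\top\Omega(t^*)v_{\theta^*}\}^{1/2}.$$
Given $(t^*,S)$, this limit is centered normal. Its variance is at most one, because $\Omega(t)-\operatorname{Cov}M(t)$ is positive semidefinite.

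Suppose $\delta_i\equiv\Delta^*$. Assumption 3(a), applied to a cluster with $L_i>x_0$, shows that $\Delta^*/\sqrt h$ is bounded. We may assume it converges, and by (10) its limit is $\theta_A^*$. By (9), the conditional variance is then exactly one. Thus, without using Assumption 4,
$$T_m(t^\circ)\Rightarrow N(0,1)\quad\text{if }\delta_i\equiv\Delta^*.\tag{11}$$
Under Assumption 4, $\hat t-t^\circ=o_p(1)$, so $T=T_m(t^\circ)+o_p(1)$. This proves (a).

**Part (b).** Evaluate all quantities at $\hat t$. Let $e_A$ and $e_1$ be the unit vectors for treatment and intercept, and let the subscript $o$ select the $(C,X)$ coordinates. Define $\gamma$ by $\gamma_A=0$ and
$$H_{m,oo}\gamma_o=\langle w_i(A_i-\pi)q_{i,o}\rangle .$$
The right side is a subvector of $M_m/\sqrt m$, so $\gamma=O_p(m^{-1/2})$. The $X$ rows of this equation then give $\kappa\hat S_{XX}\gamma_X=O_p(m^{-1/2})$, so $\gamma_X=O_p(m^{-1/2}/\kappa)$. By construction,
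$$H_m^{-1}e_A=\frac{e_A-\pi e_1-\gamma}s,\qquad s=\langle w_iA_i(A_i-\pi-\gamma^\top q_i)\rangle=\pi(1-\pi)\bar w_m+o_p(1).\tag{12}$$

The rescaled score of cluster $i$ is $\psi_i=w_iq_i\hat v^\top\zeta_i+\psi_i^w$. Here $\psi_i^w$ has $X$ coordinates $(N_i-1)(S_{i,XY}-S_{i,XX}\hat b)$ and is zero elsewhere. Hence
$$\frac mh\widehat{Var}_{\rm r}=\frac1{s^2}\sum_i(\alpha_i+\tilde\alpha_i)^2,\qquad\alpha_i=\frac{w_i(A_i-\pi)\hat v^\top\zeta_i}{\sqrt m},\quad\tilde\alpha_i=-\frac{\gamma^\top\psi_i}{\sqrt m}.$$
Uniformly in $i$,
$$|\tilde\alpha_i|\le O_p(1)\Big\{\frac{w_i|\zeta_i|^2}m+\frac{(N_i-1)\operatorname{tr}S_i}{N-m}\Big\}.$$
So $\sum_i|\tilde\alpha_i|=O_p(1)$, while $\max_i|\alpha_i|=o_p(1)$ by Lemma 1(i). The cross term is negligible, and (10) and (12) give
$$(m/h)(\widehat{Var}_{\rm r}-\hat V)=s^{-2}\sum_i\tilde\alpha_i^2+o_p(1).$$
This proves the inequality.

If $\max_iN_i/N\to0$, uniform integrability gives $\max_i|\tilde\alpha_i|=o_p(1)$, so the remaining sum vanishes. In that case we may take $J=\emptyset$, which makes $(t^*,S)$ nonrandom. Under Assumption 4, every subsequence then has a further subsequence along which $m\hat V/h$ converges in probability to a positive constant. A median of $\hat V$ serves as $v_m$.

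**Part (c).** For $\pi=1/2$ we have $\Omega_m=K_m/4$. By (12), $(m/h)\widehat{Var}_{\rm m}=\hat\sigma^2/s$. Combining (3), (4) and (10),
$$\frac mh(\widehat{Var}_{\rm m}-\hat V)=\frac{4(\hat\sigma^2\bar w_m-\hat v^\top K_m\hat v)}{\bar w_m^2}+o_p(1)=\frac{4\hat\sigma^2}{\bar w_m^2}D_m'(\hat t)+o_p(1).$$
At a minimizer $D_m'(\hat t)\ge0$, with equality if $\hat t>0$. The final assertion is Lemma 2 in Cases 2 and 3. ∎

### A.4 Proof of Proposition 1

It suffices to show that $D(\cdot;S)$ almost surely has at most one minimizer, for each weak subsequential limit $S$ of $\hat S$. Any joint weak limit of two near-minimizers then has equal coordinates. Under (a)–(c), either $\kappa_\infty=\infty$ or $p=0$, so $b=b_S$ in (1).

**(a) and (b).** Put $s=1/n_\infty\ge0$. For $t>0$, the ratios $w_i(t)/w_i(1)$ are bounded, and they converge to $(1+s)/(t+s)$ outside $o(m)$ clusters. By uniform integrability, $G(t)$ is a fixed matrix divided by $t+s$, and $\bar w(t)=1/(t+s)$. With $u=-\log(t+s)$,
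$$D=f_{\kappa_\infty}(B_0e^u/\sigma_S^2)-u+\text{constant},$$
where $B_0>0$ by (7). This is strictly convex in $u$.

**(c).** Here $ES_i=\Sigma_m$ does not depend on $i$, and by Lemma 1(iii) $S$ is its nonrandom subsequential limit. Expanding the cluster means over pairs of individuals gives
$$E\zeta_i\zeta_i^\top=\Gamma_m+\tilde\Sigma_m/n_i.$$
A tilde places a matrix in the $(Y,X)$ coordinates, with zeros elsewhere. The matrix $\Gamma_m$ is bounded and does not depend on $i$.

Since $w_i/n_i=1-tw_i$, we obtain $G=\bar w\Gamma+(1-t\bar w)\tilde S$ along a subsequence. Thus $x:=B/\sigma_S^2=1+(t_*-t)\bar w$ for some real constant $t_*$. Put $\bar w_2=\lim\langle w_i^2\rangle=-\bar w'\ge\bar w^2$. Differentiation gives
$$D'(t)=(t-t_*)\frac{(\kappa_\infty+1)\bar w_2-\bar w^2}{\kappa_\infty+x},$$
where the fraction is read as $\bar w_2$ if $\kappa_\infty=\infty$. The fraction is positive, so the unique minimizer is $\max(t_*,0)$.

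**(d).** Condition on the enrollment indicators, which take finitely many values. By the strong law, almost surely $S$ is nonrandom and $D$ equals, up to a constant, minus twice the profiled expected log-likelihood. Its minimizer is unique by hypothesis. ∎

### A.5 Proof of Theorem 2

**Part (a).** We are in Case 1 with nonrandom $S$. Put $\phi=n/(1+nt)\in(0,n]$ and $\Gamma=E\zeta_i\zeta_i^\top$. Up to a constant,
$$D=n\log Q(\phi)-\log\phi,\qquad Q(\phi)=\min_\theta v_\theta^\top\{(n-1)\tilde S+\phi\Gamma\}v_\theta .$$
After minimizing over $(\theta_A,\theta_C)$, $Q$ is a Schur complement in a positive definite matrix of order $p+1$ that is affine in $\phi$. So $Q=P_1/P_2$ for polynomials of degrees at most $p+1$ and $p$, with $P_2>0$ on $[0,\infty)$.

For a suitable $c>0$, the minimizers of $D$ are the zeros in $(0,n]$ of $P_1(\phi)-c\phi^{1/n}P_2(\phi)$, which is nonnegative there. This function is a nonzero combination of at most $2p+3$ distinct powers of $\phi$. By Descartes' rule for real exponents (induction with Rolle's theorem), it has at most $2p+2$ positive zeros, counted with multiplicity. Zeros in $(0,n)$ are at least double. Hence there are at most $p+1$ minimizers $\phi_k$, corresponding to values $t_k$.

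Let $v_k$ be the minimizing vector at $\phi_k$. The normal equations give $v_k^\top\{(n-1)\tilde S+\phi_k\Gamma\}v_l=Q(\phi_k)$ for all $l$. Subtracting the same identity with $k$ and $l$ exchanged gives, for $k\ne l$,
$$v_k^\top\Gamma v_l=\frac{Q(\phi_k)-Q(\phi_l)}{\phi_k-\phi_l}\ge0,$$
because $Q$ is nondecreasing. By (9) and (10), the variables $T_m(t_k)$ converge jointly to standard normals. Their covariances are positive multiples of $v_k^\top\Gamma v_l$, since $(A_i-\pi)^2=1/4$.

Slepian's (1962) inequality states that $r$ jointly Gaussian standard normals with nonnegative correlations are all at most $z$ with probability at least $\Phi(z)^r$. Since $\hat t$ is within $o_p(1)$ of some $t_k$, we have $\pm T_m(\hat t)\le\max_k\{\pm T_m(t_k)\}+o_p(1)$. This proves the bound for $\hat V$. Theorem 1(b)–(c) extends it to the other two variance estimators.

**Part (b).** Take $n=p+2$ and $C_i=1$.

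*Step 1: a criterion with $p+1$ tied minima.* Let $\nu$ be the multiple of $x^{1/n-1}dx$ on $(0,\infty)$ for which $\int\phi/(\phi+x)\,d\nu=\phi^{1/n}$ for all $\phi>0$. Choose $0<\phi_0<\dots<\phi_p<n$ and put $\chi_k(x)=\phi_k/(\phi_k+x)$. Define the positive definite Gram matrices
$$\Sigma^w_{kl}=\int\chi_k\chi_l\,d\nu,\qquad\Sigma^b_{kl}=\int\frac{(1-\chi_k)(1-\chi_l)}x\,d\nu=\frac{\phi_k^{1/n}-\phi_l^{1/n}}{\phi_k-\phi_l},$$
with the derivative on the diagonal. The second is the matrix of Löwner (1934) for the function $\phi^{1/n}$.

If $\sum_k\alpha_k=1$ and $\chi=\sum_k\alpha_k\chi_k$, pointwise minimization gives
$$\alpha^\top(\Sigma^w+\phi\Sigma^b)\alpha=\int\Big\{\chi^2+\frac\phi x(1-\chi)^2\Big\}d\nu\ge\phi^{1/n}.\tag{13}$$
Equality requires $\chi(x)\equiv\phi/(\phi+x)$. Comparing poles shows that this happens exactly when $(\alpha,\phi)=(e_k,\phi_k)$ for some $k$, where $e_k$ is the $k$th unit vector.

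The correlations $R_{kl}$ of $\Sigma^b$ are positive and $O\{(\phi_l/\phi_k)^{-(1-1/n)/2}\}$ for $k<l$. Space the $\phi_k$ so that $\sum_{k<l}R_{kl}<\min(\varepsilon,1)$.

*Step 2: the law.* Draw $\xi\in\{-1,1\}^{p+1}$ with probabilities $2^{-p-1}(1+\sum_{k<l}R_{kl}\xi_k\xi_l)$. It has mean zero and covariance $R$. For each individual, use the invertible coordinates
$$\mathcal E(a)=(Y(a),\,Y(a)-X_1,\dots,Y(a)-X_p).$$
In both arms, prescribe the cluster mean $\bar{\mathcal E}_k=(\Sigma^b_{kk})^{1/2}\xi_k$. Prescribe the within-cluster matrix of centered squares and products to be
$$\Sigma^w-\tfrac12\eta(2a-1)(\mathbf 1g^\top+g\mathbf 1^\top),\qquad g_k=\phi_k^{1/n}\xi_k,$$
where $\eta>0$ is small enough to make it positive definite for all $a$ and $\xi$.

The covariates are contrasts of $\mathcal E$, so their prescribed means and Gram matrix do not depend on $a$. Centered vectors in $\mathbb R^n$ form a space of dimension $p+1$. We can therefore choose $p$ centered covariate vectors with that Gram matrix and then, for each $a$, a centered outcome vector with the prescribed norm and inner products. Finally, permute the individuals uniformly at random. The resulting law has finite support, is exchangeable, satisfies Assumption 3, and has $\bar Y_i(1)=\bar Y_i(0)$.

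*Step 3: the selected mode.* Residuals $Y-b^\top X$ are exactly the combinations $\alpha^\top\mathcal E$ with $\sum_k\alpha_k=1$. Let $\hat\Sigma^w$ be the average observed within-cluster matrix. Let $\hat\Sigma^b$ be the empirical second-moment matrix of the $\bar{\mathcal E}_i$, centered within arms. The ML fit minimizes
$$n\log\{\alpha^\top(\hat\Sigma^w+\phi\hat\Sigma^b)\alpha\}-\log\phi=\Psi(\alpha,\phi)+m^{-1/2}\Xi_m(\alpha,\phi),$$
where $\Psi$ is the population version. By (13), $\Psi\ge0$, with zeros exactly at the $(e_k,\phi_k)$. REML changes the profiled criterion by $O_p(1/m)$ on compact $t$-intervals.

By (8) and Lemma 2, the fit is within $o_p(1)$ of $(e_{\hat k},\phi_{\hat k})$ for a random index $\hat k$. By the central limit theorem, $\Xi_m$ has an $O_p(1)$ Lipschitz constant near these points.

Since $\xi_k^2=1$, we have $\hat\Sigma^b_{kk}=\Sigma^b_{kk}+O_p(1/m)$. Consequently,
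$$\Xi_m(e_k,\phi_k)=-n\eta T_{mk}+o_p(1),\qquad T_{mk}=m^{-1/2}\sum_i(2A_i-1)\xi_{ik}.$$
As in expansions of programs with several minimizers (Shapiro, 1991), compare the criterion at the fit with its value at each $(e_l,\phi_l)$. Since $\Psi\ge0$, this gives $T_{m\hat k}\ge\max_lT_{ml}-o_p(1)$.

By (10), $T_m(\hat t)=T_{m\hat k}+o_p(1)$. The vector $(T_{mk})_k$ converges weakly to $N(0,R)$, which gives the stated limit. Finally, every $\phi_k<n$, so $P(\hat\tau^2>0)\to1$, and the three variance estimators are asymptotically equivalent by Theorem 1. ∎

### A.6 Proof of Theorem 3

By Lemma 3, $\ell(ht^\circ)\ge\ell(\hat\lambda)-k_m$ with probability tending to one. On that event, $CI$ contains the Wald interval computed at $ht^\circ$. By (11), the coverage of that interval tends to $1-\alpha$.

Because $k_m=o(m)$, the smallest and largest $t$ with $\ell(ht)\ge\ell(\hat\lambda)-k_m$ are near-minimizers. Under Assumption 4, both equal $\hat t+o_p(1)$. The two processes in (10) are asymptotically equicontinuous, which gives the claim about the endpoints. ∎

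### A.7 The example in Section 4.3

Take $p=0$, $C_i=1$, $\pi=1/2$ and $c_m=h=x_0=1$. Let $N_1=\lfloor\sqrt m\rfloor$ and $N_i=2$ for $i>1$. Let $Y_{ij}(1)=Y_{ij}(0)$, $S_i=1$ and $\bar Y_i=\xi_i/8$, where the $\xi_i$ are independent fair signs. Then $\int x^2dF_m\to5$, whereas $\int x^2dF=4$.

For $m\ge4$ and all $t\ge0$, the mean residuals are at most $1/4$ in absolute value and $\hat\sigma^2\ge1/2$. Also $w_1^2\le\min(m,t^{-2})\le2\sum_{i>1}w_i$, so $\langle w_i^2\rangle\le4\bar w_m$. For ML, (3) then gives $D_m'\ge\bar w_m/2\ge1/(1+2t)$. Thus $\hat\lambda=0$ and Assumption 4 holds.

Since $\hat\theta=o_p(1)$, the exact identities (10) give
$$T=\frac{\sum_iN_i(2A_i-1)\xi_i}{(\sum_iN_i^2)^{1/2}}+o_p(1)\Rightarrow\frac{2Z+\xi}{\sqrt5},$$
where $Z\sim N(0,1)$ and $\xi$ is an independent fair sign. This limit is not normal. ∎
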